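\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Stochastic Gradient Hamiltonian Monte Carlo with Low-Rank Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Hamiltonian Monte Carlo (SGHMC) rests on the theorem that
second-order Langevin dynamics, with friction matched to the noise covariance,
have the target as their unique stationary distribution. Uniqueness is well
understood for positive definite friction. However, a minibatch covariance is
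singular whenever parameters outnumber observations, and the statement can then
be false. We determine when it survives. For constant friction, uniqueness holds
for all targets with condition number $\kappa$ at infinity if and only if the mass
matrix turns every frictionless direction through an angle greater than
$\arcsin\frac{\kappa-1}{\kappa+1}$. Convergence is then exponential in total
variation and in $\chi^2$-divergence. The potential need only be $C^2$; we assume
no convexity, bracket condition or network structure, and sufficiency extends to
state-dependent friction. The smallest admissible rank equals the largest number
of eigenvalues of the mass matrix in an interval $[m,\kappa m]$, so rank one
suffices for a suitable mass. For strongly convex potentials, friction on any
fixed fraction of the directions gives a dimension-free rate in KL divergence.
\end{abstract}

\section{Introduction}

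Stochastic gradient Hamiltonian Monte Carlo \citep{CFG} combines the long moves
of Hamiltonian dynamics with the low cost of minibatch gradients. The gradient
error is modeled as Gaussian noise with a diffusion matrix $B(\theta)$, and a
friction term with the same matrix removes the energy that this noise supplies.
The main theorem of \citet[Theorem 3.2]{CFG} states that the Gibbs distribution
$\pi$ is the unique stationary distribution of the resulting system. The
construction has since been extended to a large family of samplers \citep{MCF}.

Invariance of $\pi$ holds for every positive semi-definite $B$, but uniqueness
does not. The original argument attributes it to the presence of noise, and
rigorous results for general targets take $B$ to be positive definite
\citep{MSH,SLD}. Yet the covariance of $n$ per-observation gradients has rank at
most $n-1$. When there are more parameters than observations, some directions
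receive neither noise nor friction unless the user injects them. For singular
$B$, existing results verify bracket conditions for a given potential, use the
structure of an oscillator network, or perturb a quadratic potential
\citep{BO,CEHR,Raq,Men}. They do not say which singular frictions can be trusted
on a target about which only curvature bounds are known.

We answer this question exactly. We first show that if the mass matrix turns some
frictionless direction by too small an angle, then a Gaussian target already has
infinitely many stationary distributions. Our main result is that these Gaussians
are the only obstruction. Once they are excluded, $\pi$ is unique and attracts
exponentially fast for every potential that obeys the same bounds \emph{at
infinity}, whatever its shape on bounded sets. We then compute the smallest rank
of friction that a given mass matrix allows, construct a friction of that rank,
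and prove a convergence rate with no explicit dependence on dimension. We close
with applications to Bayesian logistic regression and neural networks.

\section{Hamiltonian Monte Carlo with Friction}\label{sec:background}

Let the target be proportional to $e^{-U(\theta)}$ on $\R^d$. Given a mass matrix
$M\succ0$, write $W=M^{-1}$, $z=(\theta,r)$, $H(z)=U(\theta)+\frac12r^TWr$ and
$\pi\propto e^{-H}$. The SGHMC dynamics are
\begin{equation}\label{eq:sghmc}
\left\{\begin{array}{l}
d\theta=Wr\,dt\\
dr=-\nabla U(\theta)\,dt-B(\theta)Wr\,dt+\sqrt2\,\Sigma(\theta)\,dw,
\end{array}\right.\qquad B=\Sigma\Sigma^T,
\end{equation}
where $w$ is a Brownian motion in $\R^n$. By a \emph{friction} we mean any such
$B$ with $\Sigma\in C^2(\R^d;\R^{d\times n})$ of at most linear growth. We write
$P_t$ for the transition kernel, $\cL$ for the generator and $p_t$ for the law at
time $t$.

Fix $0<\mu\le L$ and put $\kappa=L/\mu$, $c=(L+\mu)/2$ and $R=(L-\mu)/2$. Our
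class of potentials is
\[
\cU(\mu,L)=\Big\{U\in C^2(\R^d):\
\limsup_{|\theta|\to\infty}\frac{|\nabla U(\theta)-c\theta|}{|\theta|}\le R\Big\},
\]
and we call $\kappa$ its condition number at infinity. The class contains every
$U$ with $\mu I\preceq\nabla^2U\preceq LI$, and it is stable under adding any
$C^2$ function with gradient $o(|\theta|)$. Moreover, every dissipative $C^2$
potential with linearly growing gradient lies in some such class. Indeed, if
$\theta^T\nabla U\ge a|\theta|^2$ and $|\nabla U|\le b|\theta|$ for large
$|\theta|$, with $a>0$, we may take $c=b^2/a$ and $R^2=c^2-b^2$.

For $U\in\cU(\mu,L)$ and any friction, Eq.~\eqref{eq:sghmc} does not explode,
leaves $\pi$ invariant, and is reversible up to the flip $F(\theta,r)=(\theta,-r)$:
\begin{equation}\label{eq:flip}
\pi(dz)P_t(z,dz')\ \text{ is invariant under }\ (z,z')\mapsto(Fz',Fz).
\end{equation}
The last two properties appear in \citet{CFG}. Sec.~\ref{app:background} checks
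all three at our level of regularity.

Much is now known for nonsingular friction. Geometric ergodicity was proved by
\citet{MSH}, and by \citet{SLD} for position-dependent coefficients. Sharp rates
for convex potentials are due to \citet{CLW} and \citet{Lu}, and the stochastic
gradient discretization is analyzed by \citet{GGZ} and \citet{PW}. For singular
friction and quadratic $U$, ergodicity is decided by the Kalman rank condition
\citep{AE}. Anharmonic networks with non-degenerate pair interactions are treated
by \citet{CEHR}, and \citet{Men} gives entropy rates for chains under small
Hessian perturbations. The closest result to ours is that of \citet{Raq}. It
gives exponential mixing for additive noise when a stable linear system satisfies
the Kalman condition in $d_*$ steps, the perturbing force is smooth, Lipschitz
and $O(|z|^a)$ with $a<1/(2d_*)$, and H\"ormander's condition holds at one point.
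For Eq.~\eqref{eq:sghmc}, a linear change of variables places that setting in our
case $\kappa=1$. We remove the bracket condition, allow state-dependent noise,
and admit perturbations of \emph{linear} growth up to the optimal slope. The
network papers also treat unequal temperatures, and \citet{CEHR} treat
superquadratic potentials; we consider neither.

\section{SGHMC with Low-Rank Friction}

Let $\cK\subset\R^d$ be a subspace, thought of as the frictionless directions,
and let $\Pi$ be the orthogonal projection onto $\cK^\perp$. Our results turn on
the \emph{angle condition}
\begin{equation}\tag{A}\label{eq:A}
x^TMx<\frac{2\sqrt\kappa}{1+\kappa}\,|x|\,|Mx|
\qquad\text{for all }x\in\cK\setminus\{0\}.
\end{equation}
It says that the angle between $x$ and $Mx$ exceeds
$\arcsin\frac{\kappa-1}{\kappa+1}$. By the Kantorovich inequality, this is the
largest angle through which a positive definite matrix of condition number
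$\kappa$ can turn a vector. For $s\ge0$ define
\[
q_s(x)=|(cI-sM)x|^2-R^2|x|^2=s^2|Mx|^2-2cs\,x^TMx+\mu L|x|^2 .
\]
Minimizing over $s$ shows that \eqref{eq:A} is equivalent to
\begin{equation}\label{eq:q}
q_s(x)>0\qquad\text{for all }s\ge0\text{ and }x\in\cK\setminus\{0\}.
\end{equation}
Note that $q_0(x)>0$ for every $x\neq0$, whether or not $x\in\cK$.

\subsection{Na\"{\i}ve Low-Rank Friction}

We first ask what happens when a singular friction is used with no regard to the
mass matrix.

\begin{theorem}\label{thm:fail}
Suppose \eqref{eq:A} fails. Then there is a potential
$U(\theta)=\frac12\theta^TK\theta$ with $\mu I\preceq K\preceq LI$ such that, for
every friction with $\cK\subset\ker B(\theta)$ for all $\theta$,
Eq.~\eqref{eq:sghmc} has infinitely many stationary distributions. They can be
taken to be non-degenerate Gaussians with distinct $\theta$-marginals.
\end{theorem}

\begin{proof}
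Choose $s>0$ and a unit vector $x\in\cK$ with $q_s(x)\le0$, so that
$y=(sM-cI)x$ has $|y|\le R$. A reflection scaled by $|y|$ gives a symmetric $G$
with $Gx=y$ and $\|G\|\le R$. Put $K=cI+G$, so that $Kx=sMx$. Since
$\Sigma^Tx=0$,
\[
d(x^TM\theta)=x^Tr\,dt,\qquad d(x^Tr)=-s\,x^TM\theta\,dt .
\]
Hence $E(z)=(x^Tr)^2+s(x^TM\theta)^2$ is conserved along paths, and the
distribution proportional to $e^{-uE}\pi$ is stationary for every $u\ge0$.
\end{proof}

\begin{corollary}
If $M=I$ and $B$ is constant and singular, uniqueness fails for the standard
Gaussian target. For any $M$ and any constant singular $B$, it fails for some
Gaussian target.
\end{corollary}

The first claim is the case $\mu=L=1$, and the second follows by taking $\kappa$
large. To picture the failure, think of a vibrating string with a damper attached
at one point. A mode with a node at that point never feels the damper and rings
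forever.

\subsection{Low-Rank Friction with a Matched Mass}

Condition \eqref{eq:A} says that no quadratic potential in the class has such a
hidden mode. A non-quadratic potential has many more ways to hide motion, because
its curvature changes along the trajectory. Our main theorem shows that none of
them succeeds.

\begin{theorem}\label{thm:main}
Suppose \eqref{eq:A} holds. There is $\delta>0$, depending only on
$M,\cK,\mu,L$, such that the following hold for every $U\in\cU(\mu,L)$ and every
friction $B$.
\begin{enumerate}
\item[(a)] If $|\Pi x|\le\delta|x|$ for all $\theta$ and all
$x\in\ker B(\theta)$, then $\pi$ is the unique stationary distribution of
Eq.~\eqref{eq:sghmc}. In particular, this holds if $\ker B(\theta)\subset\cK$ for
all $\theta$.
\item[(b)] If $B$ is bounded and $B(\theta)\succeq\beta(\Pi-\delta^2I)$ for some
$\beta>0$ and all $\theta$, then there are $C,\alpha>0$, which may depend on $U$
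and $B$, such that for all $z$, $p_0$ and $t\ge0$,
\[
\|P_t(z,\cdot)-\pi\|_{\mathrm{TV}}\le C(1+|z|^2)e^{-\alpha t},\qquad
\chi^2(p_t,\pi)\le Ce^{-2\alpha t}\chi^2(p_0,\pi).
\]
\end{enumerate}
\end{theorem}

Positive definite friction is the case $\cK=\{0\}$, where \eqref{eq:A} is
vacuous. Together, Theorems~\ref{thm:fail} and~\ref{thm:main} give an exact
criterion.

\begin{corollary}\label{cor:iff}
For a constant $B\succeq0$, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:A} holds with $\cK=\ker B$.
\item[(ii)] $\pi$ is the unique stationary distribution for every quadratic $U$
with $\mu I\preceq\nabla^2U\preceq LI$.
\item[(iii)] $\pi$ is the unique stationary distribution for every
$U\in\cU(\mu,L)$.
\item[(iv)] The bounds of Theorem~\ref{thm:main}(b) hold for every
$U\in\cU(\mu,L)$.
\end{enumerate}
\end{corollary}

The theorem follows from two lemmas, which are proved in the Supplementary
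Material. Both assume \eqref{eq:A} and $U\in\cU(\mu,L)$, and both hold for all
$\delta>0$ below a threshold that depends only on $M,\cK,\mu,L$.

\begin{lemma}\label{lem:minor}
Under the hypothesis of (a), there are $T>0$ and a probability measure $\nu$ with
the following property. For every compact $S\subset\R^{2d}$ there is $a_S>0$ such
that $P_{2T}(z,\cdot)\ge a_S\nu$ for all $z\in S$.
\end{lemma}

\begin{lemma}\label{lem:drift}
Under the hypothesis of (b), there is a $C^2$ function $V$, bounded above and
below by positive multiples of $V_0=1+|z|^2$, such that $\cL V\le-aV+b$ for some
$a,b>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose there are two stationary distributions. The positive and negative
parts of their difference are nonzero, invariant and mutually singular. By
Lemma~\ref{lem:minor} each dominates a positive multiple of $\nu$, which is a
contradiction.

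(b) The hypothesis implies that of (a). We use Harris' theorem in the form of
\citet[Theorem 1.2]{HM}. It states that if a kernel $P$ satisfies
$PV\le\vartheta V+b'$ with $\vartheta<1$, and $P(z,\cdot)\ge a'\nu$ with $a'>0$ on
$\{V\le b''\}$ for some $b''>2b'/(1-\vartheta)$, then $P^n$ converges
geometrically to its unique invariant distribution, as an operator on functions
with norm $\sup|f|/(1+V)$. Lemma~\ref{lem:drift} gives
$P_tV\le e^{-at}V+b/a$, so the theorem applies to $P_{2T}$, and the same bound
handles intermediate times. Thus
\[
\int V_0(z')\,|P_t(z,\cdot)-\pi|(dz')\le\varepsilon_tV_0(z),\qquad
\varepsilon_t=Ce^{-\alpha t},
\]
which contains the first claim. For the second we use Schur's test. Let
$\Gamma(dz,dz')=\pi(dz)[P_t(z,dz')-\pi(dz')]$. By Eq.~\eqref{eq:flip},
$|\Gamma|$ is invariant under $(z,z')\mapsto(Fz',Fz)$. Since $V_0\circ F=V_0$,
\[
\Big|\int f(z)g(z')\,d\Gamma\Big|^2
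\le\int f(z)^2\frac{V_0(z')}{V_0(z)}\,d|\Gamma|
\int g(z')^2\frac{V_0(z)}{V_0(z')}\,d|\Gamma|
\le\varepsilon_t^2\|f\|_{L^2(\pi)}^2\|g\|_{L^2(\pi)}^2 .
\]
Take $f=dp_0/d\pi-1$ and the supremum over $\|g\|_{L^2(\pi)}\le1$.
\end{proof}

\subsubsection*{Connection to Linear Control Theory}

For $\kappa=1$, condition \eqref{eq:A} says that $\cK$ contains no eigenvector of
$M$. This is the controllability test of \citet{Hautus}. For $\kappa>1$,
Eq.~\eqref{eq:q} says that the Hessian $cI$ lies at distance more than $R$ from
uncontrollability, in the spirit of \citet{Eising}. That distance is defined
through constant perturbations. The key step behind Lemma~\ref{lem:minor} is that
it also protects against perturbations varying arbitrarily in time, provided the
time horizon is long enough (Lemma~\ref{lem:obs}). A degree argument then
replaces the usual computation of Lie brackets.

\subsection{Low-Rank Friction in Practice}

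The mass matrix is the user's choice, so it is natural to ask how little friction
a given $M$ requires. Let $m_1\le\dots\le m_d$ be its eigenvalues, with
orthonormal eigenvectors $e_j$, and let $\kappa_M=m_d/m_1$. For $1\le k\le d$ and
$\gamma>0$ define the rank-$k$ friction
\begin{equation}\label{eq:Bk}
B_k=\gamma\sum_{i=1}^k\sigma_i\sigma_i^T,\qquad
\sigma_i=\sum_{j\equiv i\ (\mathrm{mod}\ k)}\sqrt{m_j}\,e_j .
\end{equation}

\begin{theorem}\label{thm:rank}
The smallest rank of a constant friction satisfying the conditions of
Corollary~\ref{cor:iff} is
\[
k^*=\max_{m>0}\#\{j:\ m\le m_j\le\kappa m\},
\]
and $B_k$ satisfies them for every $k\ge k^*$.
\end{theorem}

Thus rank $k$ is possible exactly when $m_{j+k}>\kappa m_j$ for all $j\le d-k$.
For $k<d$ this forces $\kappa_M>\kappa^{\lceil d/k\rceil-1}$, and every larger
value is attained by some choice $m_j=\rho^{\lceil j/k\rceil}$ with
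$\rho>\kappa$. Taking $k=1$ and rotating the eigenbasis so that $\sigma_1$ lies
in the range of a given $B$, we see that \emph{every nonzero constant friction
works with some mass matrix}.

\subsubsection*{Rate of Convergence}

The constants in Theorem~\ref{thm:main} are not explicit. For strongly convex
potentials and more widely spaced masses, we can bound them. For $p=h\pi$ with
$\sqrt h\in H^1(\pi)$, define the scaled Fisher information
\[
\mathcal I(p)=E_p\big[\mu^{-1}|\nabla_\theta\log h|^2+m_d|\nabla_r\log h|^2\big].
\]

\begin{theorem}\label{thm:rate}
There is a universal constant $C_0$ with the following property. Let $U\in C^2$
satisfy $\mu I\preceq\nabla^2U\preceq LI$, let $m_{j+k}\ge C_0\kappa^2m_j$ for
all $j\le d-k$, and let $B=B_k$ with
$\gamma\le\sqrt{\mu/m_d}\,/(C_0\kappa\kappa_M)$. Then
\[
\KL(p_t\,\|\,\pi)\le2\exp\Big(-\frac{\gamma t}{C_0\kappa^{5/2}\kappa_M}\Big)\,
\mathcal I(p_0).
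\]
\end{theorem}

For an integer $N\ge1$ and $k=\lceil d/N\rceil$, we can take
$\kappa_M\le(C_0\kappa^2)^{N-1}$. Friction on a fraction $1/N$ of the directions
then gives a rate independent of $d$. We do not claim that the exponents are
optimal; with scalar mass and full friction, the rate of \citet{Lu} is better.
Theorems~\ref{thm:rank} and~\ref{thm:rate} are proved in the Supplementary
Material.

\section{Examples}

\subsection{Bayesian Logistic Regression}

Take covariates $x_1,\dots,x_n$ and the prior $\mathcal N(0,\mu^{-1}I)$. The
$i$th loss has gradient $a_i(\theta)x_i$, where $a_i$ is smooth, bounded and
never zero. Hence $U\in\cU(\mu,\mu)$ for every data set. Suppose each observation
joins the minibatch independently with a fixed probability in $(0,1)$, and no
extra noise is injected. Then $B(\theta)$ is proportional to
$\sum_ia_i(\theta)^2x_ix_i^T$, with kernel $\cK=\{x_1,\dots,x_n\}^\perp$.

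For this model, \emph{$\pi$ is the unique stationary distribution if and only if
no eigenvector of $M$ is orthogonal to all the covariates}. Sufficiency is
Theorem~\ref{thm:main}(a). Conversely, if $Mx=mx$ with $0\ne x\in\cK$, the
function $E$ in the proof of Theorem~\ref{thm:fail} is conserved for $s=\mu/m$.
So $M=I$ always fails when $n<d$, whereas for almost every $M$ a single nonzero
covariate is enough.

\subsection{Bayesian Neural Networks}

Consider the classifier of \citet{CFG}, which has one sigmoid hidden layer, a
softmax output and Gaussian priors, and fix its hyperparameters. The gradient of
the log-likelihood is $O(1+|\theta|)$. Its inner product with $\theta$ is also
$O(1+|\theta|)$, because $u\mapsto u\cdot\mathrm{sigmoid}'(u)$ is bounded. The
prior therefore makes $U$ dissipative, and $U$ lies in some $\cU(\mu,L)$. With
masses satisfying $m_{j+1}>\kappa m_j$ and friction $B_1$, the dynamics converge
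exponentially fast to this non-convex posterior, driven by one scalar Brownian
motion.

\section{Conclusion}

We found the exact condition under which the SGHMC uniqueness theorem holds over
$\cU(\mu,L)$ for constant friction of any rank, and showed that it also yields
exponential convergence. Gaussian targets are the worst case, and the rank of the
friction can be traded against the spread of the masses at an exactly known
price. Three limits remain. The criterion concerns a class, so a particular
target may be ergodic without it. For kernels that move with $\theta$ we have
only a sufficient condition. Finally, like the original theorem, our results
concern the continuous dynamics. Widely spread masses call for small step sizes,
and the cost after discretization is left open.

\newpage
\section*{Supplementary Material}
\appendix

\section{Background on the Dynamics}\label{app:background}

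For $U\in\cU(\mu,L)$ we have $\theta^T\nabla U\ge(\mu-o(1))|\theta|^2$ and
$|\nabla U|\le(L+o(1))|\theta|$. After adding a constant, $H$ is therefore
comparable to $1+|z|^2$. The coefficients are locally Lipschitz and, with $v=Wr$,
\begin{equation}\label{eq:LH}
\cL H=-v^TBv+\operatorname{tr}(WB)\le CH ,
\end{equation}
so there is a unique global solution.

To obtain Eq.~\eqref{eq:flip}, let $T_h$ be composition with the Hamiltonian flow
for time $h$. Let $O_h$ be the Ornstein--Uhlenbeck kernel given by the friction
and noise terms with $\theta$ frozen. In $L^2(\pi)$ we have $T_h^*=FT_hF$ and
$O_h^*=O_h=FO_hF$. Hence $S_h=T_{h/2}O_hT_{h/2}$ and its powers satisfy
Eq.~\eqref{eq:flip}. A Taylor expansion gives $h^{-1}(S_hf-f)\to\cL f$ locally
uniformly for $f\in C_c^\infty$. For a generator with continuous coefficients and
a well-posed martingale problem, this implies that
$S_{t/j}^j(z,\cdot)\to P_t(z,\cdot)$ weakly as $j\to\infty$
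\citep[Lemma 11.2.1 and Theorem 11.2.3]{SV}. Eq.~\eqref{eq:flip} passes to the
limit, and comparing its marginals shows that $\pi$ is invariant.

We also need the solution as a function of the driving path. Since $\theta$ is
$C^1$ in time, the variable $\tilde r=r-\sqrt2\Sigma(\theta)w$ satisfies
\[
\dot\theta=Wr,\qquad
\dot{\tilde r}=-\nabla U-BWr-\sqrt2\,\big(D\Sigma(\theta)[Wr]\big)w .
\]
This is an ordinary differential equation whose right side is $C^1$ in
$(\theta,\tilde r,w(t))$. Fix $T$, and let $\Omega$ be the space of continuous
paths $[0,T]\to\R^n$ started at $0$, with the supremum norm. The set of
$(z,w)\in\R^{2d}\times\Omega$ for which the solution exists up to time $T$ is
open, and on it the endpoint $\Phi(z,w)=(\theta(T),r(T))$ is $C^1$. For Brownian
$w$, the law of $\Phi(z,w)$ is $P_T(z,\cdot)$. For $w\in C^1$, the solution is
that of Eq.~\eqref{eq:sghmc} with $dw=\dot w\,dt$.

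\section{Proof of Lemma~\ref{lem:minor}}

\subsection{Observability under time-varying curvature}

We first claim that there are $R_2>R$ and $\tau>0$ such that
\begin{equation}\label{eq:freq}
R_2^2|x|^2\le|(cI-sM)x|^2+\tau^2|\Pi x|^2
\qquad\text{for all }s\in\mathbb C,\ x\in\mathbb C^d .
\end{equation}
Since $|c-sm_j|\ge\big|c-|s|m_j\big|$, it suffices to treat $s\ge0$. Separating
real and imaginary parts, we may then take $x$ real. If the claim failed, there
would be unit vectors $x_j$ and numbers $s_j\ge0$ with
$q_{s_j}(x_j)+j|\Pi x_j|^2<1/j$. The $s_j$ are then bounded and $\Pi x_j\to0$, so
a limit point contradicts Eq.~\eqref{eq:q}.

Fix $R_1\in(R,R_2)$. Passing from a frequency bound to observability by a cutoff
in time is an idea of \citet{BZ}. Our solutions may grow or decay exponentially,
so we add a Carleman-type weight adapted to each solution.

\begin{lemma}\label{lem:obs}
There are $T,C_1$, depending only on $M,\cK,\mu,L$, such that every
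$\eta\in C^2([0,T];\R^d)$ with $|M\ddot\eta+c\eta|\le R_1|\eta|$ satisfies
\[
\max_{[0,T]}\big(|\eta|^2+|\dot\eta|^2\big)\le C_1\int_0^T|\Pi\eta|^2\,dt .
\]
\end{lemma}

\begin{proof}
Let $n(t)=(|\eta|^2+|\dot\eta|^2)^{1/2}$. Since $|\ddot\eta|\le C|\eta|$, there
is a constant $A$ with $n(t)\le e^{A|t-t'|}n(t')$ for all $t,t'$. We may assume
$n>0$. Let $\ell\ge1$, to be chosen below; the constants $C$ in this proof do not
depend on $\ell$ or $\eta$. Set $T=2(A\ell^2+\ell)$ and shift the time interval
to $[-T/2,T/2]$.

Let $t_0$ maximize $\log n(t)-t^2/\ell^2$, and normalize so that $n(t_0)=1$.
Comparison with $t=0$ gives $|t_0|\le A\ell^2$. Put $a=2t_0/\ell^2$, so that
$|a|\le2A$. Maximality gives
\begin{equation}\label{eq:tangent}
e^{-au}\,n(t_0+u)\le e^{u^2/\ell^2}\le e\qquad\text{for }|u|\le\ell .
\end{equation}
Take $\phi\in C_c^\infty(-1,1)$ with $0\le\phi\le1$ and $\phi=1$ on
$[-\frac12,\frac12]$. Define $\psi(u)=\phi(u/\ell)\eta(t_0+u)$ and
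$\|\psi\|_a=\|e^{-au}\psi\|_{L^2(\R)}$. The Fourier transform of
$e^{-au}\ddot\psi$ is $(a+i\omega)^2$ times that of $e^{-au}\psi$. Plancherel's
theorem and Eq.~\eqref{eq:freq} with $s=-(a+i\omega)^2$ therefore give
\[
R_2\|\psi\|_a\le\|M\ddot\psi+c\psi\|_a+\tau\|\Pi\psi\|_a .
\]
Now
\[
M\ddot\psi+c\psi=\phi\,(M\ddot\eta+c\eta)
+M(2\ell^{-1}\phi'\dot\eta+\ell^{-2}\phi''\eta).
\]
By Eq.~\eqref{eq:tangent}, the last term has weighted norm at most
$C\ell^{-1/2}$. Hence
\[
(R_2-R_1)\|\psi\|_a\le C\ell^{-1/2}+\tau\|\Pi\psi\|_a .
\]
On $I_0=[t_0-\frac12,t_0+\frac12]$, the Sobolev inequality gives
\[
1=n(t_0)\le C\big(\|\eta\|_{L^2(I_0)}+\|\ddot\eta\|_{L^2(I_0)}\big)
\le C\|\eta\|_{L^2(I_0)}\le C\|\psi\|_a .
\]
Choosing $\ell$ large, independently of $\eta$, we obtain $\|\Pi\psi\|_a\ge1/C$.
Finally, $\|\Pi\psi\|_a\le e^{2A\ell}\|\Pi\eta\|_{L^2}$ and $\max n\le e^{AT}$.
\end{proof}

We use this $T$ from now on, and require $3\delta^2TC_1\le\frac12$.

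\subsection{Steering with finitely many parameters}

Topological arguments for semilinear controllability go back at least to
\citet{Lukes}. We use a finite-dimensional one, so that Sard's theorem applies
directly.

\begin{lemma}\label{lem:steer}
For every $z$ there is a $C^1$ map $\xi\mapsto w_\xi$ from $\R^{2d}$ to $\Omega$
such that $\xi\mapsto\Phi(z,w_\xi)$ is everywhere defined and onto $\R^{2d}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the force.} Let $g=\nabla U-c\theta$. Choose $R'\in(R,R_1)$ and
$b$ with $|g|\le R'|\theta|+b$, and set
\[
G(\theta)=\frac{g(\theta)\theta^T}{|\theta|^2+a^2},\qquad
h(\theta)=\frac{a^2g(\theta)}{|\theta|^2+a^2}.
\]
Then $\nabla U=(cI+G)\theta+h$, the matrix $G$ is $C^1$, and $h$ is bounded. For
large $a$ we have $\|G\|\le R'+b/(2a)\le R_1$.

\emph{Step 2: the gain.} Let
$D_\varepsilon(\theta)=B(\theta)(B(\theta)+\varepsilon I)^{-1}$. As
$\varepsilon\downarrow0$, it increases to the orthogonal projection
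$D_0(\theta)$ onto the range of $B(\theta)$. The hypothesis gives
$|\Pi x|\le|D_0(\theta)x|+\delta|x|$, so
$\Pi\preceq2D_0(\theta)+2\delta^2I$. By continuity and monotonicity, each point
has a neighborhood on which $\Pi\prec2D_\varepsilon+3\delta^2I$ for all small
$\varepsilon>0$. A partition of unity now gives a smooth $\varepsilon(\theta)>0$
such that $D(\theta)=D_{\varepsilon(\theta)}(\theta)$ satisfies
\begin{equation}\label{eq:gain}
0\preceq D\preceq I,\qquad \Pi\preceq2D+3\delta^2I .
\end{equation}

\emph{Step 3: the controls.} Write $z(t)=(\theta,M\dot\theta)$ and
$\lambda(t)=(-M\dot\eta,\eta)$, and solve
\[
M\ddot\theta=-\nabla U(\theta)+D(\theta)\eta,\qquad
M\ddot\eta=-(cI+G(\theta)^T)\eta,\qquad z(0)=z,\quad\lambda(0)=\xi .
\]
The right side is $C^1$ with linear growth, so the solution is global and $C^1$
in $\xi$. The path $z(t)$ solves Eq.~\eqref{eq:sghmc} for the control given by
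\[
\sqrt2\,\dot w_\xi=\Sigma(\theta)^T
\big[\dot\theta+(B(\theta)+\varepsilon(\theta)I)^{-1}\eta\big].
\]

\emph{Step 4: surjectivity.} Direct differentiation gives
$\frac d{dt}\lambda(t)^Tz(t)=\eta^TD\eta-\eta^Th$. Lemma~\ref{lem:obs} applies
to $\eta$, and together with Eq.~\eqref{eq:gain} it yields
\[
2\int_0^T\eta^TD\eta\,dt\ge\Big(\frac1{C_1}-3\delta^2T\Big)
\max_{[0,T]}\big(|\eta|^2+|\dot\eta|^2\big)\ge2c_1|\xi|^2
\]
for a constant $c_1>0$. The equation for $\eta$ is linear with uniformly bounded
coefficients. Hence $|\lambda(t)|\le C|\xi|$ on $[0,T]$, and $\lambda(t)\neq0$
when $\xi\ne0$. For any target point $z'$ we therefore have
\[
\lambda(T)^T\big(z(T)-z'\big)\ge c_1|\xi|^2-C(z,z')|\xi|,
\]
which is positive on a large sphere. On that sphere, linear interpolation is a
homotopy in $\R^{2d}\setminus\{0\}$ from $\xi\mapsto z(T)-z'$ to
$\xi\mapsto\lambda(T)$. The maps $\xi\mapsto\lambda(t)$, $0\le t\le T$, continue
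it to the identity. Thus $\xi\mapsto z(T)-z'$ has degree one and vanishes
somewhere in the ball.
\end{proof}

\subsection{From steering to minorization}

This step follows \citet{Shi} and \citet{Raq}. Apply Lemma~\ref{lem:steer} with
$z=0$. By Sard's theorem, a $C^1$ surjection of $\R^{2d}$ has a regular point, so
the derivative $\partial_w\Phi(0,w_*)$ is onto for some $w_*\in\Omega$. Smooth
paths are dense in $\Omega$. We can therefore find smooth $f_1,\dots,f_{2d}$,
with $\dot f_i$ orthonormal in $L^2$, on whose span this derivative is
invertible.

Decompose $w=\sum_ix_if_i+w^\perp$ with $x_i=\int_0^T\dot f_i^Tdw$. Integration
by parts shows that $x$ and $w^\perp$ are continuous functions of $w\in\Omega$.
Under Wiener measure, $x$ is standard Gaussian and independent of $w^\perp$. By
the implicit function theorem there are open neighborhoods $O$ of $0$ and $O'$ of
$w_*^\perp$, and a ball $O''$ around $\Phi(0,w_*)$, with the following property.
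For $(y,w^\perp)\in O\times O'$, the map $x\mapsto\Phi(y,w)$ has a $C^1$ inverse
branch on $O''$, with uniformly bounded values and with Jacobian determinant
uniformly bounded away from zero. Wiener measure has full support, so
$w^\perp\in O'$ with positive probability. Changing variables in $x$ gives
$P_T(y,\cdot)\ge a'\nu$ for all $y\in O$, where $a'>0$ and $\nu$ is uniform on
$O''$.

For any $z$, the set of $w$ with $\Phi(z,w)\in O$ is open, and it is nonempty by
Lemma~\ref{lem:steer}. Hence $P_T(z,O)>0$. By Fatou's lemma this function of $z$
is lower semicontinuous, so its minimum on a compact set is positive. Since
$P_{2T}(z,\cdot)\ge a'P_T(z,O)\nu$, Lemma~\ref{lem:minor} follows. \qed

\section{Proof of Lemma~\ref{lem:drift}}

We correct $H$ by a bilinear term, in the manner of the compensating matrices of
\citet{SK}. We find it by a separation argument modeled on the proof of the
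Kalman--Yakubovich--Popov lemma by \citet{Ran}.

\begin{lemma}\label{lem:N}
There is $N\in\R^{d\times d}$ such that $x^TNWy>0$ whenever $x\neq0$ and
$|y-cx|\le R|x|$, and $v^TNv<0$ for all $v\in\cK\setminus\{0\}$.
\end{lemma}

\begin{proof}
Consider the compact set of matrices
\[
\{x(Wy)^T:\ |x|=1,\ |y-cx|\le R\}\ \cup\ \{-vv^T:\ v\in\cK,\ |v|=1\}.
\]
It suffices to show that its convex hull omits $0$, for then a separating
functional in the Frobenius inner product provides $N$. Suppose that a convex
combination vanishes. Absorb the square roots of the weights into the vectors,
and collect the vectors $x$ and $Wy$ as the columns of matrices $X$ and $Y$. Then
\[
XY^T=Z\succeq0,\qquad\operatorname{range}Z\subset\cK,\qquad
\|MY-cX\|_F\le R\|X\|_F .
\]
Also $X\neq0$, since otherwise $Z=0$ and all the weights vanish.

These properties are preserved if $X$ and $Y$ are multiplied on the right by the
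same orthogonal matrix. We may thus assume $X=[X_1\ 0]$, with $X_1$ of full
column rank, and $Y=[Y_1\ Y_2]$. From $X_1Y_1^T=Z=Y_1X_1^T$ we get $Y_1=X_1S$ for
a square matrix $S$. Then $Z=X_1SX_1^T$, so $S$ is symmetric and positive
semi-definite. A further rotation makes $S=\operatorname{diag}(s_i)$.

Let $u_i\neq0$ be the columns of $X_1$. Since $Z=\sum_is_iu_iu_i^T$, we have
$u_i\in\cK$ whenever $s_i>0$. Hence $q_{s_i}(u_i)>0$ for every $i$, and
\[
\|MY-cX\|_F^2-R^2\|X\|_F^2\ge\sum_iq_{s_i}(u_i)>0,
\]
which is a contradiction.
\end{proof}

By compactness there are $a_0,C_2>0$ and $R_3>R$, depending only on
$M,\cK,\mu,L$, such that
\[
x^TNWy\ge a_0|x|^2\ \text{ if }|y-cx|\le R_3|x|,\qquad
v^TNv\le-2a_0|v|^2+C_2|\Pi v|^2\ \text{ for all }v.
\]
We require $C_2\delta^2\le a_0$. Let $v=Wr$ and $J=\theta^TNv$. Then
\[
\cL J=v^TNv-\theta^TNW\nabla U-\theta^TNWBv .
\]
For the first term we use $|\Pi v|^2\le\beta^{-1}v^TBv+\delta^2|v|^2$. For the
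second we use $|\nabla U-c\theta|\le R_3|\theta|$ outside a compact set. For the
third we use $|Bv|^2\le\|B\|\,v^TBv$ and Young's inequality. This gives
\[
\cL J\le-a_0|v|^2-\tfrac12a_0|\theta|^2+C_3\,v^TBv+C_3 .
\]
Choose $0<\varepsilon\le1/C_3$ so small that $V=H+\varepsilon J$ is still
comparable to $1+|z|^2$. By the identity in Eq.~\eqref{eq:LH} and the boundedness
of $B$, we obtain $\cL V\le-\frac12\varepsilon a_0(|v|^2+|\theta|^2)+C$. \qed

\section{Proof of Theorem~\ref{thm:rank}}

In the eigenbasis of $M$,
\[
q_s(x)=\sum_j\varphi(sm_j)x_j^2,\qquad\varphi(t)=(t-\mu)(t-L).
\]
Suppose $[m,\kappa m]$ contains $k^*$ eigenvalues and
$\operatorname{rank}B<k^*$. Then $\ker B$ contains a nonzero $x$ in the span of
the corresponding eigenvectors. For $s=\mu/m$ we get $q_s(x)\le0$, so
\eqref{eq:A} fails.

Now let $k\ge k^*$, so that $m_{j+k}>\kappa m_j$, and fix $s>0$. Both $q_s$ and
the constraints defining $\ker B_k$ split over the residue classes modulo $k$, so
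we may treat a single class. List its values of $sm_j$ as $t_1<\dots<t_n$, where
$t_{i+1}>\kappa t_i$, and write $\varphi_i=\varphi(t_i)$. We must show that
$\sum_i\varphi_ix_i^2>0$ whenever $x\ne0$ and $\sum_i\sqrt{t_i}\,x_i=0$.

Such an $x$ has at least two nonzero coordinates, and at most one $t_i$ lies in
$[\mu,L]$. The claim is therefore clear unless $\mu<t_j<L$ for some $j$. In that
case put $f(y)=1/(y-1)$, so that $(L-\mu)t/\varphi(t)=f(t/L)-f(t/\mu)$.
Regrouping the sum gives
\[
(L-\mu)\sum_{i=1}^n\frac{t_i}{\varphi_i}
=f(t_1/L)+\sum_{i=1}^{n-1}\big[f(t_{i+1}/L)-f(t_i/\mu)\big]-f(t_n/\mu).
\]
The arguments interlace as $t_1/L<t_1/\mu<t_2/L<\dots<t_n/\mu$, and the pole $1$
lies between $t_j/L$ and $t_j/\mu$. Since $f$ decreases on each side of the pole,
every bracket is negative. The two outer terms are negative as well. Hence
$\sum_{i\ne j}t_i/\varphi_i<t_j/|\varphi_j|$, and the Cauchy--Schwarz inequality
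gives
\[
|\varphi_j|x_j^2=\frac{|\varphi_j|}{t_j}\Big(\sum_{i\ne j}\sqrt{t_i}\,x_i\Big)^2
\le\frac{|\varphi_j|}{t_j}\Big(\sum_{i\ne j}\frac{t_i}{\varphi_i}\Big)
\sum_{i\ne j}\varphi_ix_i^2<\sum_{i\ne j}\varphi_ix_i^2 .
\]
This is the required inequality. \qed

\section{Convergence Analysis: Proof of Theorem~\ref{thm:rate}}

We add a twisted Fisher information to the entropy, following \citet{Vil} and
\citet{Bau}. The difficulty is to find one quadratic form that works for all
admissible Hessians. We obtain it as the value function of a control problem, a
device due to \citet{Wil}.

The statement is invariant under rescaling $\theta$ and time, so we assume
$\mu L=1$ and $m_d=1$. Then $\mu=\kappa^{-1/2}$, $1\le c\le\sqrt\kappa$,
$m_1=1/\kappa_M$ and $\gamma\le1/(C_0\kappa\kappa_M)$. In this section $C\ge1$
denotes universal constants that do not depend on $C_0\ge4$. Norms $\|\cdot\|$
and inner products $\langle\cdot,\cdot\rangle$ are those of $L^2(0,\infty)$. For
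$\eta\in\R^d$ let $o=(\sigma_i^T\eta)_{i\le k}$. Summing geometric series gives
\begin{equation}\label{eq:o}
\eta^TB\eta=\gamma|o|^2,\qquad|o|^2\le2|\eta|^2,\qquad
|WB\eta|^2\le2\gamma^2\kappa_M|o|^2 .
\end{equation}
We use the Hardy--Littlewood inequality
$\|\dot f\|^2\le2\|f\|\|\ddot f\|$ on $H^2(0,\infty)$. Combined with
$f(0)^2\le2\|f\|\|\dot f\|$ and the same bound for $\dot f$, it gives
\begin{equation}\label{eq:trace}
|f(0)|\le C\|f\|^{3/4}\|\ddot f\|^{1/4},\qquad
|\dot f(0)|\le C\|f\|^{1/4}\|\ddot f\|^{3/4}.
\end{equation}

\begin{lemma}\label{lem:half}
Let $\eta\in H^2((0,\infty);\R^d)$ and $\cE=\|M\ddot\eta\|^2+\|\eta\|^2$. If
$C_0$ is large enough, then
\[
2c\,|\langle\eta,M\ddot\eta\rangle|\le\tfrac12\cE+\tau\|o\|^2,
\qquad\text{where }\tau=C\kappa^2\kappa_M .
\]
\end{lemma}

\begin{proof}
It suffices to treat one residue class and then sum. Relabel its masses in
increasing order, so that consecutive ratios are at least $\rho=C_0\kappa^2$. Put
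$y_j=\sqrt{m_j}\eta_j$, so that $o=\sum_jy_j$. Split $y_j=f_j+g_j$ with
\[
f_j=o-\sum_{i<j}y_i,\qquad g_j=-\sum_{i>j}y_i .
\]
Define $\varepsilon_j=m_j^{-1/2}\|f_j\|+m_j^{1/2}\|\ddot g_j\|$ and
$b_j=\|\eta_j\|+\|m_j\ddot\eta_j\|+\varepsilon_j$. Then
\[
\varepsilon_j\le m_j^{-1/2}\|o\|+\sum_{i<j}\rho^{-(j-i)/2}\|\eta_i\|
+\sum_{i>j}\rho^{-(i-j)/2}\|m_i\ddot\eta_i\| ,
\]
so Young's convolution inequality gives
$\sum_j\varepsilon_j^2\le C(\cE/\rho+\kappa_M\|o\|^2)$. Integration by parts
yields
\[
\langle\eta_j,m_j\ddot\eta_j\rangle=\langle y_j,\ddot y_j\rangle
=\langle f_j,\ddot y_j\rangle+\langle y_j,\ddot g_j\rangle
+\dot g_j(0)f_j(0)-g_j(0)\dot f_j(0).
\]
Each of the first two terms is at most $\varepsilon_jb_j$ in absolute value. For
the boundary terms we apply Eq.~\eqref{eq:trace} with
\[
\|f_j\|\le m_j^{1/2}\varepsilon_j,\quad\|\ddot f_j\|\le m_j^{-1/2}b_j,\quad
\|g_j\|\le m_j^{1/2}b_j,\quad\|\ddot g_j\|\le m_j^{-1/2}\varepsilon_j .
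\]
The powers of $m_j$ cancel. Since $\varepsilon_j\le b_j$, we obtain
\[
2c\,|\langle\eta_j,m_j\ddot\eta_j\rangle|
\le C\sqrt\kappa\,\varepsilon_j^{1/2}b_j^{3/2}
\le\tfrac1{12}b_j^2+C\kappa^2\varepsilon_j^2 .
\]
Sum over $j$, use $\sum_jb_j^2\le3\cE+3\sum_j\varepsilon_j^2$, and take $C_0$
large.
\end{proof}

\begin{lemma}\label{lem:Q}
If $C_0$ is large enough, there is a quadratic form $Q$ in
$\lambda=(\zeta,\eta)\in\R^{2d}$ with $0\le Q(\lambda)\le|\lambda|^2$ such that,
whenever $\mu I\preceq K\preceq LI$,
\[
\eta^TB\eta+\nabla Q(\lambda)\cdot(K\eta,\,-W\zeta+WB\eta)
\ge\frac{\gamma}{16\tau}|\lambda|^2 .
\]
\end{lemma}

\begin{proof}
To a path $\eta\in H^2$ associate $\zeta=-M\dot\eta$, $\lambda=(\zeta,\eta)$ and
$y=\dot\zeta=-M\ddot\eta$. Define the running cost
\[
\Lambda(\lambda,y)=|y|^2-2c\,\eta^Ty+|\eta|^2+\tau|o|^2-\tfrac14|\lambda|^2 .
\]
The Hardy--Littlewood inequality and $m_j\le1$ give $\|\zeta\|^2\le\cE$, so
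$\|\lambda\|^2\le2\cE$. By Lemma~\ref{lem:half},
$\int_0^\infty\Lambda\,dt\ge0$. Let $Q_0(\lambda_0)$ be the infimum of this
integral over paths with $\lambda(0)=\lambda_0$. The infimum of a nonnegative
quadratic form over the fibers of a linear surjection is again a nonnegative
quadratic form, so $Q_0$ is one.

To bound $Q_0$, note that $\Lambda\le2|y|^2+C\tau|\eta|^2$, and use the trial
path
\[
\eta_j(t)=\big[\eta_j(0)(1+\omega_jt)+\dot\eta_j(0)t\big]e^{-\omega_jt},
\qquad\omega_j=\tau^{1/4}m_j^{-1/2}.
\]
Since $1/\tau\le m_j\le1$, this gives
\[
Q_0(\lambda)\le C\tau\sum_j\big(m_j^{1/2}\tau^{-1/4}\eta_j^2
+m_j^{-1/2}\tau^{-3/4}\zeta_j^2\big)\le C\tau|\lambda|^2 .
\]
Set $Q=\gamma Q_0/(2\tau)$. Then $Q\le C\gamma|\lambda|^2\le|\lambda|^2$ and
$|\nabla Q|\le C\gamma|\lambda|$.

Holding $y$ constant for a time $u$ and then continuing almost optimally shows
that $Q_0(\lambda(0))\le\int_0^u\Lambda\,dt+Q_0(\lambda(u))$. Letting
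$u\downarrow0$ gives
$\nabla Q_0(\lambda)\cdot(y,-W\zeta)\ge-\Lambda(\lambda,y)$. For $y=K\eta$, the
first three terms of $\Lambda$ sum to $\eta^T(K-\mu I)(K-LI)\eta\le0$. Therefore
\[
\nabla Q(\lambda)\cdot(K\eta,-W\zeta)\ge\frac\gamma{8\tau}|\lambda|^2
-\frac\gamma2|o|^2 .
\]
By Eq.~\eqref{eq:o}, the remaining term satisfies
\[
|\nabla Q(\lambda)\cdot(0,WB\eta)|\le C\gamma^2\sqrt{\kappa_M}\,|\lambda||o|
\le\frac\gamma2|o|^2+C\gamma^3\kappa_M|\lambda|^2 .
\]
Our bound on $\gamma$ makes $C\gamma^2\kappa_M\le1/(16\tau)$ when $C_0$ is large.
Adding $\eta^TB\eta=\gamma|o|^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
First let $p_0=h\pi$, where $h$ is smooth and $h$, $1/h$ and $\nabla h$ are
bounded. Put $f=h\circ F$. By Eq.~\eqref{eq:flip},
$dp_t/d\pi=(P_tf)\circ F$. Fix $t$ and let $g_u=P_{t-u}f$ for $0\le u\le t$. Let
$Z_u$ be the stationary process under a measure $\mathbb P$, and define
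$d\mathbb Q=f(Z_t)\,d\mathbb P$. The density martingale is $g_u(Z_u)$, so $Z_u$
has law $g_u\pi$ under $\mathbb Q$. Set
\[
\lambda_u=(\zeta_u,\eta_u)=\nabla\log g_u(Z_u),\qquad
\Psi(u)=\int g_u\log g_u\,d\pi+E_{\mathbb Q}Q(\lambda_u).
\]

The noise is additive, so the Jacobian $J_u$ of the stochastic flow solves
\[
\dot J_u=A_uJ_u,\qquad
A_u=\begin{bmatrix}0&W\\-\nabla^2U(\theta_u)&-BW\end{bmatrix},
\]
and both $J_u$ and $J_u^{-1}$ are bounded on $[0,t]$. Differentiating under the
expectation gives
$J_u^T\nabla g_u(Z_u)=E_{\mathbb P}[J_t^T\nabla f(Z_t)\mid\mathcal F_u]$. Hence
$J_u^T\lambda_u$ is a bounded continuous $\mathbb Q$-martingale, and
$\lambda_u$ has drift $-A_u^T\lambda_u$ under $\mathbb Q$. This drift is the
vector in Lemma~\ref{lem:Q} with $K=\nabla^2U(\theta_u)$.

The Clark--Ocone formula gives
$dg_u(Z_u)=\sqrt2\,\nabla_rg_u(Z_u)^T\Sigma\,dw$ under $\mathbb P$. By It\^o's
formula,
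\[
\frac d{du}\int g_u\log g_u\,d\pi=E_{\mathbb Q}\,\eta_u^TB\eta_u .
\]
Since $Q$ is convex, the second-order term in It\^o's formula for $Q(\lambda_u)$
is nonnegative. Lemma~\ref{lem:Q} now yields, for $u<u'$,
\[
\Psi(u')-\Psi(u)\ge\frac\gamma{16\tau}\int_u^{u'}E_{\mathbb Q}|\lambda_s|^2\,ds .
\]
By the Bakry--\'Emery criterion and tensorization, $\pi$ satisfies the
log-Sobolev inequality $\KL(p\|\pi)\le\frac12\mathcal I(p)$. In our units,
$E_{\mathbb Q}|\lambda_u|^2\le\mathcal I(g_u\pi)
\le\sqrt\kappa\,E_{\mathbb Q}|\lambda_u|^2$. Consequently
\[
\Psi(u)\le2\,\mathcal I(g_u\pi)\le2\sqrt\kappa\,E_{\mathbb Q}|\lambda_u|^2 .
\]
Both $\KL(\cdot\|\pi)$ and $\mathcal I$ are invariant under $F$, so Gr\"onwall's
inequality gives
\[
\KL(p_t\|\pi)\le\Psi(0)\le e^{-\gamma t/(32\tau\sqrt\kappa)}\,\Psi(t)
\le2e^{-\gamma t/(32\tau\sqrt\kappa)}\,\mathcal I(p_0).
\]
This is the claim, since $\tau=C\kappa^2\kappa_M$.

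For general $h$, choose $\phi_j\in C_c^\infty$ converging to $\sqrt h$ in
$H^1(\pi)$, and let $h_j$ be the density proportional to $\phi_j^2+1/j$. Then
$h_j\to h$ in $L^1(\pi)$ and $\limsup_j\mathcal I(h_j\pi)\le\mathcal I(h\pi)$.
The bound passes to the limit by lower semicontinuity of the KL divergence.
\end{proof}

\end{document}
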